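\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[plain,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A shortcut for Hommel's procedure in linear time without sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest known exact shortcut for Hommel's procedure is linear in the number of hypotheses only after the $p$-values have been sorted. We show that the sorting can be dropped. All adjusted $p$-values can be calculated exactly, in worst-case linear time, from unsorted $p$-values of any precision, provided that their binary exponents are polynomially bounded. The same shortcut serves a wide class of local tests. This class contains the robust variant of the Simes test and, under a monotonicity condition on the critical values, the higher criticism and Berk--Jones tests. Three lower bounds show where the result cannot be extended.
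\end{abstract}

\section{Introduction}

Closed testing \citep{Marcus1976} turns tests of intersection hypotheses into a procedure that controls the familywise error rate (FWER). With the test of \cite{Simes1986} it gives the procedure of \cite{Hommel1988}, which rejects at least as much as that of \cite{Hochberg1988}. With smaller critical values it gives a robust variant that is valid under any dependence \citep{Hommel1986}.

For $m$ hypotheses there are $2^m-1$ intersections, so a \emph{shortcut} is needed. Hommel's own takes quadratic time. \cite{Meijer2017} obtained all adjusted $p$-values of both variants in $O(m\log m)$ time, and \cite{Meijer2019} improved this to $O(m)$ for sorted $p$-values. To our knowledge this is still the best result \citep[see also][]{Hemerik2026}, which leaves the sorting as the bottleneck. For other local tests based on order statistics the available shortcuts are much slower. The algorithm of \cite{Dobriban2020} finds all adjusted $p$-values in cubic time, and that of \cite{Mogensen2021} uses quadratically many local tests.

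Sorting has been avoided before in related calculations at a single level $\alpha$. \cite{Madar2016} did so for the Benjamini--Hochberg procedure, and \cite{Goeman2019} round $p$-values to the grid of critical values and then count. Such a grid depends on $\alpha$, whereas adjusted $p$-values concern all levels at once.

Here we give an exact shortcut that takes $O(m)$ time in total. It rests on the observation that $p$-values within a factor $1+1/m$ of each other never have to be put in order, at any level. We collect such $p$-values in blocks and work with the extremes of each block, much as \cite{Gonzalez1975} did to find the largest gap in a set of numbers. The argument uses only four properties of the local test. It therefore also applies to tests with nonlinear critical values, such as higher criticism, for which it reduces the number of function evaluations from cubic to linear.

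We first describe the local tests and state the result. We then express the adjusted $p$-values through $m$ worst case statistics, and calculate these statistics and the adjusted $p$-values in turn. After checking the conditions for specific tests and discussing exact arithmetic, we close with lower bounds.

\section{Closed testing and the local tests}

Let $H_1,\ldots,H_m$, $m\geq2$, be hypotheses with $p$-values $p_1,\ldots,p_m$, given in arbitrary order. We work with \emph{scores} $x_i$, which are either the $p$-values themselves or, when all $p_i\in(0,1)$, the odds $p_i/(1-p_i)$. For a nonempty $I\subseteq\{1,\ldots,m\}$, write $x_{(j:I)}$ for the $j$th smallest score with index in $I$, and write $x_{(j)}$ if $I$ is the full set.

If $|I|=k$, the intersection $H_I=\bigcap_{i\in I}H_i$ receives the statistic and local $p$-value
\begin{equation}\label{local}
\tau(I)=\min_{1\leq j\leq k} g_{j,k}(x_{(j:I)}), \qquad p_I=F_k(\tau(I)).
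\end{equation}
All $g_{j,k}$ and $F_k$ are weakly increasing real functions, and $F_k$ takes values in $[0,1]$. Closed testing rejects $H_i$ at level $\alpha$ precisely when the adjusted $p$-value
\[
\tilde p_i=\max_{I\ni i}p_I
\]
is at most $\alpha$. It controls the FWER if $p_I$ is a valid $p$-value when $I$ indexes the true hypotheses. The tests treated by \cite{Meijer2017} are
\begin{equation}\label{simes}
x_i=p_i,\qquad g_{j,k}(x)=x/j,\qquad F_k(u)=\min(1,s_ku),
\end{equation}
with $0\leq s_1\leq\ldots\leq s_m$. Hommel's procedure has $s_k=k$, and its robust variant has $s_k=k\sum_{j=1}^kj^{-1}$.

Write $f_k=F_k\circ g_{1,k}$ and $f_0=0$. Fix a positive integer $N$, and call a pair $(x,y)$ \emph{close} if $x\leq y\leq(1+1/N)x$. In the following conditions $x$, $y$ and $z$ range over all possible values of a score.
\begin{itemize}
\item[(A)] $f_k(x)\leq f_{k+1}(x)$ for $k<m$.
\item[(B)] For $j<l\leq k<m$ and $x\leq y$,
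\[ g_{j,k}(x)\leq g_{l,k}(y)\quad\text{implies}\quad g_{j+1,k+1}(x)\leq g_{l+1,k+1}(y). \]
\item[(C)] For $j<k\leq m$ and $(x,y)$ close, $g_{j+1,k}(y)\leq g_{j,k}(x)$.
\item[(D)] For $j\leq k<m$, $(x,y)$ close and any $z$,
\[ g_{1,k+1}(x)\leq g_{j+1,k+1}(z)\quad\text{implies}\quad g_{1,k}(y)\leq g_{j,k}(z). \]
\end{itemize}
Condition (A) generalizes the monotonicity of $s_k$, and (B) is an abstract form of Lemma 2 of \cite{Meijer2017}. Conditions (C) and (D) are the ones that remove the sorting. Section \ref{section_tests} shows that every test (\ref{simes}) satisfies all four with $N=m$.

We charge unit time for an arithmetic operation, a comparison, an array access, and an evaluation of some $g_{j,k}$ or $F_k$. We also need to read the leading digits of a score. If $x=2^eu$ with $e$ an integer and $1\leq u<2$, we call $e$ the \emph{exponent} of $x$ and $(e,\lfloor Nu\rfloor)$ its \emph{key}, and we charge unit time for finding it. Section \ref{section_words} justifies this for ordinary machine words, and Section \ref{section_lower} shows that arithmetic and comparisons alone would not suffice.

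\begin{theorem}\label{main}
Let (A)--(D) hold with $N$ bounded by a polynomial in $m$.
\begin{itemize}
\item[(i)] A deterministic algorithm calculates $\tilde p_1,\ldots,\tilde p_m$ exactly from the unsorted scores in $O(m)$ time, plus the time to sort the exponents of the nonzero scores.
\item[(ii)] If these exponents are bounded in absolute value by a polynomial in $m$, the total time is $O(m)$.
\end{itemize}
If (C) and (D) are assumed only for $x=y$, the time is $O(m)$ for sorted scores.
\end{theorem}

For Hommel's procedure, part (ii) covers, for instance, every input in which each $p$-value is either zero or at least $2^{-m^2}$. The order $m$ is optimal, since $m$ numbers must be returned. The next three sections prove the theorem.

\section{The function $t(x)$}

Fix an ordering of the scores, breaking ties arbitrarily. It is used only in the proofs. Let $K_k$ index the $k$ largest scores, with $K_0=\emptyset$, and for $1\leq k\leq m$ put
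\begin{equation}\label{tau}
\tau_k=\tau(K_k)=\min_{1\leq j\leq k}g_{j,k}(x_{(m-k+j)}),\qquad
\alpha_k=\max_{k\leq l\leq m}F_l(\tau_l).
\end{equation}
Set $\alpha_{m+1}=0$. Among sets of size $k$, the set $K_k$ has the largest local $p$-value. The size of the largest intersection that survives its local test at level $\alpha$ is therefore $h(\alpha)=\#\{k\colon\alpha_k>\alpha\}$. This is Hommel's function, and the $\alpha_k$ are its jumps.

The first lemma is the worst case argument of \cite{Hommel1988} and \cite{Dobriban2020}, in the form we need. It uses none of (A)--(D).

\begin{lemma}\label{worst}
For every $i$,
\[
\tilde p_i=\max_{1\leq k\leq m}F_k\big(\min\{g_{1,k}(x_i),\tau_k\}\big).
\]
\end{lemma}

\begin{proof}
It suffices to show that the maximum of $\tau(I)$ over sets $I\ni i$ of size $k$ is $\min\{g_{1,k}(x_i),\tau_k\}$. If $i\in K_k$ the maximum is $\tau_k$, and indeed $\tau_k\leq g_{1,k}(x_{(m-k+1)})\leq g_{1,k}(x_i)$.

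If $i\notin K_k$, all order statistics are maximized at once by $I=\{i\}\cup K_{k-1}$. For this set the terms $j\geq2$ in (\ref{local}) equal those of $K_k$. The term $j=1$ is $g_{1,k}(x_i)$, which is at most the corresponding term of $K_k$. Hence $\tau(I)=\min\{g_{1,k}(x_i),\tau_k\}$.
\end{proof}

To keep track of which of the two terms is the smaller, define
\[
t(x)=\#\{1\leq k\leq m\colon g_{1,k}(x)\leq\tau_k\}.
\]
This function is weakly decreasing. The next lemma shows that it cannot decrease quickly, whatever the data.

\begin{lemma}\label{slow}
We have $g_{1,k}(x)\leq\tau_k$ if and only if $k\leq t(x)$. If $(x,y)$ is close, then $t(y)\in\{t(x)-1,t(x)\}$.
\end{lemma}

\begin{proof}
Let $1\leq k<m$ and let $(x,y)$ be close. Choose $j$ such that $\tau_k=g_{j,k}(z)$ with $z=x_{(m-k+j)}$. The same score has position $j+1$ in $K_{k+1}$, so $\tau_{k+1}\leq g_{j+1,k+1}(z)$. By (D),
\[
g_{1,k+1}(x)\leq\tau_{k+1}\quad\text{implies}\quad g_{1,k}(y)\leq\tau_k.
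\]
Taking $y=x$ shows that the indices counted by $t(x)$ form an initial segment. Taking $k=t(x)-1$ gives $t(y)\geq t(x)-1$ when $t(x)\geq2$, and otherwise this inequality is trivial.
\end{proof}

\section{A linear time algorithm for $h(\alpha)$}

We now calculate $\tau_1,\ldots,\tau_m$ without knowing the order statistics that appear in (\ref{tau}). Put two positive scores in the same \emph{block} if they have the same key, and let any zero scores form a first block of their own. The key is weakly increasing in the score, in lexicographic order, so each block occupies consecutive ranks. If $x\leq y$ share the key $(e,n)$, then $n\geq N$ and $y/x<(n+1)/n\leq1+1/N$. Any two scores $x\leq y$ in one block are therefore close.

Let $\bar x_i$ be the largest score in the block of $x_i$. Rounding up in this way changes the statistics of many intersections, but not those of the worst cases.

\begin{lemma}\label{round}
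For every $k$,
\[
\tau_k=\min_{1\leq j\leq k}g_{j,k}(\bar x_{(m-k+j)}).
\]
\end{lemma}

\begin{proof}
Since $\bar x_{(r)}\geq x_{(r)}$ for all $r$, the right-hand side is at least $\tau_k$. For the converse, let $j$ be the largest index that attains the minimum in (\ref{tau}), and put $r=m-k+j$. Suppose that $r<m$ and that $x_{(r+1)}$ is in the block of $x_{(r)}$. Then $j<k$, and (C) gives $g_{j+1,k}(x_{(r+1)})\leq g_{j,k}(x_{(r)})$, contradicting the choice of $j$. So $r$ is the last rank of its block and $\bar x_{(r)}=x_{(r)}$. The $j$th term on the right-hand side thus equals $\tau_k$.
\end{proof}

The rounded scores are cheap to sort. Radix sort in base $m$ orders $m$ integers of polynomial size in $O(m)$ time. We sort the exponents, replace each by its rank among the distinct exponents, and radix sort the resulting keys. Under the assumption of Theorem \ref{main}(ii), radix sort handles the exponents as well. One scan then finds the minimum and maximum of each block. Repeating each maximum as often as its block has members yields $\bar x_{(1)}\leq\ldots\leq\bar x_{(m)}$.

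By Lemma \ref{round}, $\tau_k$ is the minimum of row $k$ of the $m\times m$ matrix
\[
M_{k,d}=\begin{cases}g_{k-d+1,k}(\bar x_{(m-d+1)})&\text{if }d\leq k,\\ \infty_d&\text{if }d>k,\end{cases}
\]
where $\infty_1<\infty_2<\ldots$ are symbols larger than every real number.

\begin{lemma}\label{monotone}
If $k<k'$ and $d<d'$, then $M_{k,d'}\leq M_{k,d}$ implies $M_{k',d'}\leq M_{k',d}$.
\end{lemma}

\begin{proof}
By induction we may take $k'=k+1$. The premise forces $d'\leq k$, because $\infty_{d'}$ exceeds every entry to its left. Now apply (B) with $j=k-d'+1$, $l=k-d+1$, $x=\bar x_{(m-d'+1)}$ and $y=\bar x_{(m-d+1)}$.
\end{proof}

With ties in a row resolved in favor of the rightmost entry, the property in Lemma \ref{monotone} is known as total monotonicity. \cite{Aggarwal1987} showed that all row minima of a totally monotone $m\times m$ matrix can be found deterministically in $O(m)$ time, inspecting $O(m)$ entries. We evaluate an entry only when it is inspected. Algorithm \ref{alg_h} therefore runs within the time stated in Theorem \ref{main}.

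\begin{algorithm}[!h]
\caption{Worst case statistics from unsorted scores}\label{alg_h}
\vspace*{-12pt}
\begin{tabbing}
\enspace Order the blocks by key and find the extremes of each block\\
\enspace List $\bar x_{(1)},\ldots,\bar x_{(m)}$\\
\enspace Find the row minima $\tau_1,\ldots,\tau_m$ of $M$ by matrix searching\\
\enspace Put $\alpha_{m+1}=0$ and, for $k=m,\ldots,1$, put $\alpha_k=\max\{\alpha_{k+1},F_k(\tau_k)\}$
\end{tabbing}
\end{algorithm}

\section{Adjusted $p$-values}

Hypotheses in one block may well have different adjusted $p$-values, so in this step we return to the unrounded scores.

\begin{lemma}\label{adjusted}
With $t_i=t(x_i)$, we have $\tilde p_i=\max\{f_{t_i}(x_i),\alpha_{t_i+1}\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{slow}, the $k$th term in Lemma \ref{worst} is $f_k(x_i)$ for $k\leq t_i$ and $F_k(\tau_k)$ for $k>t_i$. The first group has maximum $f_{t_i}(x_i)$ by (A), and the second has maximum $\alpha_{t_i+1}$ by definition. The conventions $f_0=0$ and $\alpha_{m+1}=0$ cover empty groups.
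\end{proof}

\cite{Meijer2017} find the analogous indices by moving a pointer along the sorted $p$-values. Algorithm \ref{alg_p} moves it along the blocks instead, and settles each member of a block with one comparison.

\begin{algorithm}[!h]
\caption{Adjusted $p$-values, block by block}\label{alg_p}
\vspace*{-12pt}
\begin{tabbing}
\enspace Put $k=m$\\
\enspace For each block in increasing order, with smallest score $u$:\\
\qquad While $k>0$ and $g_{1,k}(u)>\tau_k$, replace $k$ by $k-1$\\
\qquad For each $x_i$ in the block, in any order:\\
\qquad\qquad Put $t_i=k$ if $k=0$ or $g_{1,k}(x_i)\leq\tau_k$, and $t_i=k-1$ otherwise\\
\qquad\qquad Put $\tilde p_i=\max\{f_{t_i}(x_i),\alpha_{t_i+1}\}$
\end{tabbing}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
Since $t$ is weakly decreasing, the while loop is always entered with $k\geq t(u)$. By Lemma \ref{slow} it ends with $k=t(u)$. For $x_i$ in the block, $(u,x_i)$ is close. The same lemma then shows that $t(x_i)$ is $k$ or $k-1$, and that the comparison decides correctly between them. The output is exact by Lemma \ref{adjusted}. The pointer moves at most $m$ times, and the remaining work is constant per hypothesis. Together with the analysis of Algorithm \ref{alg_h}, this proves (i) and (ii).

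For the last statement, take as blocks the groups of tied scores, which are available from the sorted input. The proofs then use (C) and (D) only with $x=y$.
\end{proof}

As an example, apply Hommel's procedure to $(0.036, 0.9, 0.033, 0.07)$ with $N=m=4$. The values $0.036$ and $0.033$ share the key $(-5,4)$, so the rounded list is $(0.036,0.036,0.07,0.9)$. It gives $(\tau_k)=(0.9,0.07,0.035,0.018)$ and $(\alpha_k)=(0.9,0.14,0.105,0.072)$. In the first block $t(0.033)=3$ and $t(0.036)=2$. The adjusted $p$-values are $(0.105,0.9,0.099,0.14)$.

If only one level $\alpha$ is of interest, (A) can be omitted. Algorithm \ref{alg_h} does not use it, and by Lemma \ref{worst} we reject $H_i$ precisely when $f_k(x_i)\leq\alpha$ for all $k$ with $F_k(\tau_k)>\alpha$. Given critical values $\theta_k$ such that $f_k(x)\leq\alpha$ is equivalent to $x\leq\theta_k$, we compare each score with the smallest $\theta_k$ among these $k$. This also takes linear time.

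\section{Simes, higher criticism and Berk--Jones}\label{section_tests}

We verify the conditions for three families of tests. The first rejects an intersection of size $k$ at level $\alpha<1$ if $s_kb_{k-j+1}p_{(j:I)}\leq c_j\alpha$ for some $j$. That is,
\begin{equation}\label{product}
x_i=p_i,\qquad g_{j,k}(x)=b_{k-j+1}x/c_j,\qquad F_k(u)=\min(1,s_ku).
\end{equation}

\begin{lemma}\label{lemma_product}
Let $b_j>0$, $c_j>0$ and $s_j\geq0$ be weakly increasing, and let $c_{j+1}/c_j$ be weakly decreasing. Then (\ref{product}) satisfies (A) and (B), and it satisfies (C) and (D) for $x=y$. It satisfies (C) and (D) in full if all ratios $c_{j+1}/c_j$, or all ratios $b_{j+1}/b_j$, with $j<m$ are at least $1+1/N$.
\end{lemma}

\begin{proof}
Condition (A) follows from $f_k(x)=\min(1,s_kb_kx/c_1)$. We have $g_{j+1,k+1}=(c_j/c_{j+1})g_{j,k}$. These functions are nonnegative and the factor is weakly increasing in $j$, which gives (B). If $y\leq\rho x$, then
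\[
g_{j+1,k}(y)\leq\rho\,\frac{b_{k-j}}{b_{k-j+1}}\,\frac{c_j}{c_{j+1}}\,g_{j,k}(x),
\]
and, under the premise of (D),
\[
g_{1,k}(y)\leq\rho\,\frac{b_k}{b_{k+1}}\,g_{1,k+1}(x)\leq\rho\,\frac{b_k}{b_{k+1}}\,\frac{c_j}{c_{j+1}}\,g_{j,k}(z).
\]
The coefficients of $g_{j,k}$ are at most 1 for $\rho=1$, and also for $\rho=1+1/N$ under the additional assumption.
\end{proof}

Taking $b_j=1$, $c_j=j$ and $N=m$ gives all tests (\ref{simes}). Taking $b_j=j$ and $c_j=s_j=1$ gives the local test of Hochberg's procedure. Nonlinear critical values such as $c_j=j^\gamma$, for fixed $\gamma>0$, are covered with $N=O(m)$. With $b_j=1$, $c_0=0$ and $s_k=k\sum_{j\leq k}(c_j-c_{j-1})/j$, these tests are valid under any dependence \citep[Lemma 3.1]{Lehmann2005}.

For the other two families the scores are the odds. The higher criticism statistic \citep{Donoho2004}, taken over all ranks, is
\[
\mathrm{HC}(I)=\max_{1\leq j\leq k}\frac{\sqrt k\,(j/k-p_{(j:I)})}{\sqrt{p_{(j:I)}(1-p_{(j:I)})}}.
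\]
Since $j-kp=j(1-p)-(k-j)p$, it equals $-\tau(I)/\sqrt k$ for
\[
g_{j,k}(x)=(k-j)\sqrt x-j/\sqrt x.
\]
Let the local $p$-value be $Q_k(\mathrm{HC}(I))$, with $Q_k$ weakly decreasing. Then $F_k(u)=Q_k(-u/\sqrt k)$.

\begin{lemma}\label{lemma_hc}
Higher criticism satisfies (B)--(D) with $N=m$. It satisfies (A) if $Q_k\leq Q_{k+1}$ for all $k$, that is, if its critical values do not decrease with $k$.
\end{lemma}

\begin{proof}
Condition (B) follows from $g_{j+1,k+1}(x)=g_{j,k}(x)-1/\sqrt x$. Put $r=\sqrt{1+1/m}$, so that $rn\leq r^2n\leq n+1$ for $0\leq n\leq m$. For $(x,y)$ close,
\[
g_{j+1,k}(y)\leq r(k-j-1)\sqrt x-\frac{j+1}{r\sqrt x}\leq g_{j,k}(x),
\]
which is (C). Under the premise of (D),
\[
g_{1,k}(y)\leq r(k-1)\sqrt x-\frac1{r\sqrt x}\leq\frac{g_{1,k+1}(x)}r\leq\frac{g_{j+1,k+1}(z)}r\leq g_{j,k}(z).
\]
Finally, $-g_{1,k}(x)/\sqrt k=(x^{-1/2}+x^{1/2})/\sqrt k-\sqrt{kx}$ decreases in $k$, which gives (A).
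\end{proof}

The exact statistic of \cite{Berk1979}, studied as a local test by \cite{Mogensen2021}, has $g_{j,k}(x)=\mathrm P(B_{k,x}\geq j)$. Here $B_{k,x}$ is binomial with $k$ trials and odds of success $x$. The convexity argument in the next proof is the familiar one by which log-concave variables become more dispersed when independent noise is added \citep{Lewis1981}.

\begin{lemma}\label{lemma_bj}
The Berk--Jones test satisfies (B)--(D) with $N=m$. It satisfies (A) if $F_k\leq F_{k+1}$ for all $k$.
\end{lemma}

\begin{proof}
Since $g_{1,k}(x)=1-(1+x)^{-k}$ increases in $k$, (A) holds. Let $(x,y)$ be close. Bernoulli's inequality gives $1+y\leq(1+x)^{1+1/k}$, so $g_{1,k}(y)\leq g_{1,k+1}(x)$. One extra trial adds at most one success, so $g_{j+1,k+1}\leq g_{j,k}$. These two facts give (D).

For $1\leq n\leq k$, the ratio $\mathrm P(B_{k,x}+1=n)/\mathrm P(B_{k,y}=n)$ is proportional to $n(x/y)^n/(k-n+1)$. This increases in $n$, because $y/x\leq1+1/n$. The ratio is zero at $n=0$ and infinite at $n=k+1$. Hence $B_{k,x}+1$ is stochastically larger than $B_{k,y}$, which is (C).

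For (B), let $V_1,V_2,\ldots$ be independent standard exponential variables and put $Y_{j,k}=\sum_{a=k-j+1}^kV_a/a$. This sum is distributed as the $j$th smallest of $k$ standard exponential variables, so $g_{j,k}(x)=\mathrm P(Y_{j,k}\leq\log(1+x))$. Fix $j<l\leq k$. Let $D$ be the distribution function of $Y_{j,k}$, and let $Z=Y_{l,k}-Y_{j,k}$, which is independent of $Y_{j,k}$. For $v>0$ the density $D'(v)$ is proportional to $(1-e^{-v})^{j-1}e^{-(k-j+1)v}$, and it is log-concave.

For $u\geq0$, define $\psi_u$ on $[0,1)$ by $\psi_u(D(v))=D(v-u)$. This identity is consistent for all real $v$, since both sides vanish for $v\leq0$. The slope of $\psi_u$ at $D(v)$ is $D'(v-u)/D'(v)$, which is nonnegative and weakly increasing in $v>0$. So $\psi_u$ is weakly increasing and convex. With $v=\log(1+x)$ and $w=\log(1+y)$, the premise of (B) reads $D(v)\leq\mathrm E\,D(w-Z)$. By Jensen's inequality,
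\[
D(v-u)=\psi_u(D(v))\leq\psi_u\big(\mathrm E\,D(w-Z)\big)\leq\mathrm E\,D(w-Z-u).
\]
Average over $u$ distributed as $V_{k+1}/(k+1)$. Adding this variable turns $Y_{j,k}$ into $Y_{j+1,k+1}$ and $Y_{l,k}$ into $Y_{l+1,k+1}$, so we obtain the conclusion of (B).
\end{proof}

For these two tests, Theorem \ref{main} bounds the number of evaluations of $g_{j,k}$ and $F_k$. Exact null distributions may be expensive to evaluate, and we have not proved that they satisfy (A). The rejections at a single level do not depend on that condition.

\section{Implementation}\label{section_words}

For Hommel's procedure the result does not rely on idealized real arithmetic. Consider the standard word RAM, which performs integer arithmetic, shifts and bitwise operations on words of $w\geq\log_2m$ bits in unit time.

\begin{corollary}\label{words}
Let each $p$-value be a binary fixed-point number stored in one word. For every $w$, all adjusted $p$-values of Hommel's procedure can be calculated as exact fractions in deterministic $O(m)$ time, with a constant independent of $w$. The same holds for any test (\ref{simes}) whose $s_k$ are given as ratios of words.
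\end{corollary}

\begin{proof}
Take $N=m$. Apart from 0 and 1, each quantity that the algorithms compare or return has the form $p_i/j$ or $s_kp_i/j$. Its numerator and denominator fill $O(1)$ words, so cross-multiplication makes comparisons exact in constant time.

The position of the leading bit of a word can be found in constant time, given $O(1)$ constants that depend only on $w$ \citep{Fredman1993}. This yields the exponent, and a multiplication and a shift yield the rest of the key. To rank the exponents, form the bitwise `or' of the leading bits of all nonzero $p$-values. Remove its at most $m$ nonzero bits one at a time from the left, and record their ranks in a table indexed by bit position. Only entries that were written are read afterwards, so the table needs no initialization. Theorem \ref{main}(i) now applies with $O(m)$ time for the exponents.
\end{proof}

If the $p$-values have only $O(\log m)$ bits, radix sort followed by the algorithm of \cite{Meijer2019} is already linear. The gain in Corollary \ref{words} is that the precision no longer matters, whereas we know of no algorithm that sorts in linear time for all $w$. Our claims concern complexity, and we report no timings.

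\section{Lower bounds}\label{section_lower}

Theorem \ref{main} reads leading digits, sorts exponents and assumes (B). We show that each of these is there for a reason.

An algebraic computation tree is an algorithm that uses only $+$, $-$, $\times$, $/$, square roots and comparisons. \cite{BenOr1983} proved that such a tree needs $\Omega(\log C)-O(n)$ operations in the worst case to decide membership of a subset of $\mathbb R^n$ with $C$ connected components.

\begin{theorem}\label{lower}
\mbox{}
\begin{itemize}
\item[(i)] Fix $0<\alpha<1$. An algebraic computation tree that decides whether Hommel's procedure rejects $H_1$ at level $\alpha$ needs $\Omega(m\log m)$ operations in the worst case, even if all $p$-values lie in $[\alpha/m,1]$.
\item[(ii)] If $p_i=2^{-e_i}$ for distinct positive integers $e_1,\ldots,e_m$, then in Hommel's procedure $\tilde p_i/p_i$ is the rank of $e_i$. Calculating the adjusted $p$-values therefore sorts the exponents, up to $O(m)$ further operations.
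\item[(iii)] Suppose a deterministic algorithm learns the $g_{j,k}$ only by evaluating them, and returns all adjusted $p$-values for every test that satisfies (A), (C) and (D) with $N=m$. Then it needs at least $m(m-1)/2$ evaluations in the worst case, even for sorted $p$-values.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\delta=\alpha/m$ and fix $p_1=\alpha/(m-1)$, so that $\delta<p_1\leq2\delta$. Every $I\ni1$ with $|I|<m$ has $p_I\leq|I|p_1\leq\alpha$. Thus $H_1$ is retained if and only if $p_{(j)}>j\delta$ for all $j$. Writing $q_2\leq\ldots\leq q_m$ for the ordered values of $p_2,\ldots,p_m$, this is equivalent to $q_j>j\delta$ for $2\leq j\leq m$.

Let $W$ consist of the $(p_2,\ldots,p_m)\in[\delta,1]^{m-1}$ for which $H_1$ is retained and
\[
\sum_{j=2}^mp_j<\frac\delta2+\sum_{j=2}^mj\delta.
\]
On $W$ we have $j\delta<q_j<(j+\frac12)\delta$ for all $j\geq2$. So $W$ lies in a union of $(m-1)!$ disjoint open boxes, one for each ordering of the coordinates. It meets every box, because $m\delta<1$. Hence $W$ has at least $(m-1)!$ components. A tree that decides on $H_1$ decides membership of $W$ with $O(m)$ further operations, and Ben-Or's bound applies.

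(ii) Consecutive ordered $p$-values differ by a factor of at least 2. As $2^{j-1}\geq j$, it follows that $\tau_k$ is the $k$th largest $p$-value. If that value is $p_i$, then $t_i=k$ and $kp_i\leq k2^{-k}<1$. Moreover, $\alpha_{k+1}\leq kp_i$, because $l\tau_l\leq l2^{k-l}p_i\leq kp_i$ for $l>k$. Lemma \ref{adjusted} gives $\tilde p_i=kp_i$.

(iii) Take $x_i=p_i=3^{i-2m}$, $F_k(u)=\min(1,3^mku)$ and $g_{j,k}(x)=x/c_{j,k}$ with $c_{j,k}=3^{j-1}$. Then $\tau_k=p_{m-k+1}$. For $i=m-k+1$, the $l$th term in Lemma \ref{worst} is $l3^{1-k}$ if $l\leq k$ and $l3^{1-l}$ if $l>k$. Its maximum is attained only at $l=k$.

Suppose that on this input the algorithm never evaluates some $g_{j,k}$ with $2\leq j\leq k$, and double this one $c_{j,k}$. The output stays the same. However, $\tau_k$ and the $k$th term are halved while the other terms are unchanged, so $\tilde p_{m-k+1}$ decreases. Both tests satisfy (A). They also satisfy (C) and (D), because $1+1/m\leq\frac32$, every $c_{1,k}$ equals 1, and $c_{j'+1,k'}\geq\frac32c_{j',k''}$ for all indices. The algorithm is thus wrong for one of the two tests. It must therefore evaluate all $m(m-1)/2$ functions with $2\leq j\leq k\leq m$.
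\end{proof}

\section{Discussion}

Hommel's adjusted $p$-values depend on all digits of the $p$-values, but on their order only through the exponents and the leading $O(\log m)$ bits. Theorems \ref{main} and \ref{lower} together determine what the procedure costs. With arithmetic and comparisons alone, the linearithmic bound of \cite{Meijer2017} is optimal, even for a single rejection. Once leading digits can be read, the cost is linear apart from sorting the exponents. That step cannot be avoided in general, and it is itself linear for polynomially bounded exponents and for fixed-point numbers of any word length.

Algorithm \ref{alg_h} returns the whole function $h(\alpha)$. Given its value, the shortcut of \cite{Goeman2019} bounds the false discovery proportion in a set of hypotheses in time linear in the size of that set. These confidence bounds can therefore also be obtained without sorting the $p$-values.

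All our local tests treat the hypotheses symmetrically, which is what provides a single worst case of each size. Weighted Simes tests lack this property, and our results do not cover them.

\end{document}
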